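# A Decision Procedure for the Existence of Periodic Cyclic Proofs in Quadratic String Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string formula can often be refuted by unfolding its word equations while recording each length only up to a threshold and modulo a period. We ask whether one can tell if *some* threshold and period will succeed. We show that this is decidable for quadratic formulas, where each variable occurs at most twice in the equations taken together, with arbitrary regular membership and Presburger length constraints. The procedure computes a single existential formula in the language of rings that defines, for all $m$ at once, the solution lengths modulo $m$ of the equations and memberships. Its termination rests on a structure theorem for the matrix groups generated by the loops of the unfolding graph. The procedure decides provability, not satisfiability, and we give no complexity bound.

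**Keywords:** String logic · Cyclic Proofs · Decision Procedure · Separability

## 1 Introduction

Analyses of string-manipulating programs produce constraints that mix word equations, regular membership and arithmetic on lengths. Word equations alone are decidable by Makanin's theorem [23]. With length constraints they were recently shown to be undecidable, by Gambhir [12] and by Li (see Mansutti and Starchak [24], who give another proof).

Decidability survives in restricted fragments. These include acyclic and chain-free formulas [1, 2], regular-oriented equations [21], and quadratic equations in two unknowns [8]. Even a quadratic equation can have a set of solution lengths that is not Presburger definable [21].

Outside such fragments, solvers search for proofs. Le's procedure [20] unfolds the leading symbols of an equation and links repeated goals back, forming a cyclic proof. It relies on ultimately periodic arithmetic to close the links. Its running example rests on the fact that

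$$ab\cdot s=s\cdot ba\ \wedge\ |s|\bmod 2=0$$

is refuted by tracking the parity of $|s|$.

Here the period is written in the input. In general a solver must find it, by weakening the length constraint to one with some threshold $M$ and period $p$. For quadratic equations each pair $(M,p)$ gives a finite search, and a successful search yields what we call a *periodic cyclic proof*. A failed search leaves infinitely many pairs to try. So we ask: **is it decidable whether a periodic cyclic proof exists?**

Unfolding acts on lengths by integer matrices. For an arbitrary matrix, the analogous question includes asking whether a linear recurrence has a zero modulo every $m$, which is the subject of Skolem's conjecture [5]. We show that the loops of quadratic equations have enough structure to avoid this difficulty, whatever regular constraints are imposed.

*Contributions.* For quadratic equations with arbitrary regular constraints and any number of variables, we prove the following.

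- The solution lengths modulo $m$ are defined in $\mathbb Z/m$ by one computable formula that does not depend on $m$ (Theorem 5.4).
- For every Presburger length constraint, it is decidable whether a periodic cyclic proof exists. It is also decidable whether the length sets of two such formulas can be separated by a periodic set (Theorem 5.5).
- Each loop group preserves a chain of subspaces and acts through a finite group on all successive quotients but at most one. On that one, its transvections act irreducibly (Theorem 5.2).

## 2 Preliminaries

### 2.1 Quadratic String Logic

*Syntax.* Let $\Sigma$ be a finite alphabet and $X$ a finite set of variables. A formula has the form $\pi\equiv Es\wedge\Upsilon\wedge I$. Here $Es$ is a conjunction of word equations, $\Upsilon$ is a Boolean combination of memberships of terms in regular languages, and $I$ is a Presburger formula over the lengths $|x|$, $x\in X$. We call $\varphi\equiv Es\wedge\Upsilon$ the *string part*. Both $\pi$ and $\varphi$ are *quadratic* if each variable occurs at most twice in $Es$.

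*Semantics.* An assignment is a morphism $\sigma:(\Sigma\cup X)^*\to\Sigma^*$ fixing $\Sigma$. We write $\mathrm{Len}(\varphi)\subseteq\mathbb N^X$ for the set of length vectors of the solutions of $\varphi$, and we identify $I$ with the set it defines. For a set $R$ of integer vectors or matrices, $R_m$ is its image modulo $m$.

**Definition 1.** Let $M\ge0$ and $p\ge1$. Two natural numbers are *$(M,p)$-equivalent* if they are equal, or are both at least $M$ and congruent modulo $p$. Vectors are compared coordinatewise. A union of equivalence classes is *$(M,p)$-periodic*. Sets $R,R'\subseteq\mathbb N^X$ are *separable* if, for some $(M,p)$, no vector of $R$ is equivalent to a vector of $R'$.

### 2.2 Normalized Form

Join the equations with a fresh separator letter, and exclude that letter from the variables by regular constraints. This leaves one quadratic equation $u_0=v_0$. Put $\Gamma=\Sigma\cup X$ and $n=|\Gamma|$.

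Choose a morphism $\mu:\Sigma^*\to S$ into a finite monoid that recognizes all languages in $\Upsilon$. A *typing* is a morphism $\tau:\Gamma^*\to S$ extending $\mu$. Whether $\sigma$ satisfies $\Upsilon$ depends only on the typing $\mu\sigma$.

We use the standard Nielsen graph with typings [11, 21], and call it the *unfolding graph*. Its nodes are the triples $(u,v,\tau)$ with $u=v$ quadratic and $|uv|\le|u_0v_0|$. An edge $(u,v,\tau)\to(u',v',\tau')$ carries a substitution $\theta$ with $\tau=\tau'\theta$. It has one of the following forms, possibly with the sides exchanged.

- **Match.** $u=\alpha u'$ and $v=\alpha v'$ for some $\alpha\in\Gamma$, and $\theta$ is the identity.
- **Erase.** $u$ begins with $x\in X$, $\theta=[x\mapsto\epsilon]$, $u'=\theta(u)$ and $v'=\theta(v)$.
- **Split.** $u$ begins with $x\in X$ and $v$ with a symbol $\alpha\ne x$. Then $\theta=[x\mapsto\alpha x]$, $\theta(u)=\alpha u'$ and $\theta(v)=\alpha v'$. We call $x$ the *winner* and $\alpha$ the *loser*.
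- **Emit.** $u=v=u'=v'=\epsilon$ and $\theta=[x\mapsto ax]$ with $x\in X$ and $a\in\Sigma$.

No edge increases $|uv|$. The *initial* nodes are the $(u_0,v_0,\tau)$ whose typing satisfies $\Upsilon$. The *final* node is $(\epsilon,\epsilon,\tau)$ with $\tau(x)=1$ for all $x\in X$.

Extend each vector $\kappa\in\mathbb Q^\Gamma$ additively to words. The *matrix* $A$ of an edge is defined by $(A\kappa)(w)=\kappa(\theta(w))$. The matrix $A_\gamma$ of a path $\gamma$ is the product of its edge matrices in order. It maps lengths at the end of the path to lengths at its start. We embed $\mathbb N^X$ in $\mathbb N^\Gamma$ by giving each letter the value $1$, and write $\mathbf o$ for the vector in which all variables have length $0$.

**Lemma 1.** $\mathrm{Len}(\varphi)$ is the set of vectors $A_\gamma\mathbf o$, where $\gamma$ runs from an initial node to the final node.

*Proof.* Say that $\sigma$ solves $(u,v,\tau)$ if $\sigma(u)=\sigma(v)$ and $\mu\sigma=\tau$. The all-empty assignment solves the final node. If $\sigma'$ solves the target of an edge, then $\sigma'\theta$ solves its source.

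Conversely, let $\sigma$ solve a node. If a leading variable has empty value, use Erase. Otherwise, if the sides are nonempty, the value of one leading symbol is a prefix of the value of the other, and we use Match or Split. If both sides are empty, use Emit on a variable with nonempty value. Each step writes $\sigma=\sigma'\theta$ and decreases $|uv|+\sum_x|\sigma(x)|$. The process ends with the all-empty assignment at the final node. ∎

### 2.3 Periodic Cyclic Proofs

We present cyclic proofs in folded form, merging all goals with the same equation and typing.

**Definition 2.** A *periodic cyclic proof* of $\pi$ consists of a pair $(M,p)$ and an $(M,p)$-periodic set $P_s\subseteq\mathbb N^X$ for each node $s$, such that:

1. $I\subseteq P_s$ for every initial node $s$;
2. for every edge $s\to t$ with matrix $A$ and every $\lambda\in\mathbb N^X$, $A\lambda\in P_s$ implies $\lambda\in P_t$;
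3. $\mathbf o\notin P_s$ for the final node $s$.

**Lemma 2.** A quadratic formula $\pi$ has a periodic cyclic proof iff $\mathrm{Len}(\varphi)$ and $I$ are separable.

*Proof.* Take a proof and a path $\gamma$ from an initial node $s$ to the final node. If $A_\gamma\mathbf o$ were equivalent to a vector of $I$, it would lie in $P_s$. Condition 2 would then contradict condition 3.

Conversely, suppose that $(M,p)$ separates the two sets, and let $P$ be the union of the classes meeting $I$. Let $P_t$ consist of all $\lambda$ such that $A_\gamma\lambda\in P$ for some path $\gamma$ from an initial node to $t$. Equivalence is compatible with addition, so $P_t$ is periodic. The three conditions hold by construction and Lemma 1. ∎

Given $(M,p)$, these sets are computable by a finite search. The lemma also shows that the notion does not depend on our choice of rules. Any sound refutation that starts by weakening $I$ to a periodic set implies that a periodic cyclic proof exists.

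## 3 Illustrative Example

Consider
$$\varphi\ \equiv\ x\cdot ab\cdot y=y\cdot ba\cdot x .$$
Setting $x=\epsilon$ gives the equation of Section 1. It is classical [22] that
$$\mathrm{Len}(\varphi)=\{(i,j):\gcd(i+2,j+2)=1\}.$$
This set contains $(0,1)$, $(1,2)$ and $(1,3)$, so it satisfies no nontrivial linear congruence. Now consider
$$I_1\equiv\exists k.\ |x|=6k+4\wedge|y|=15k+7,\qquad I_2\equiv 2|x|=3|y|+2\wedge|y|\ge1 .$$

The constraint $I_1$ implies $|x|\equiv|y|\equiv1\pmod 3$, which already contradicts $\varphi$. So $\varphi\wedge I_1$ has a periodic cyclic proof with $(M,p)=(0,3)$.

The formula $\varphi\wedge I_2$ is also unsatisfiable, because $I_2$ forces $(|x|+2,|y|+2)=(3k,2k)$ with $k\ge2$. Yet it has no periodic cyclic proof. Given $(M,p)$, take a positive multiple $j\ge M$ of $p$. The solution $(b^{j+1},b^j)$ has lengths $(j+1,j)$, which are equivalent to $(3j+1,2j)\in I_2$.

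One formula explains both outcomes. For every $m$, the set $\mathrm{Len}(\varphi)_m$ is defined in $\mathbb Z/m$ by
$$\exists c,d.\ c(i+2)+d(j+2)=1 .$$
Our procedure finds such a formula for every quadratic string part.

## 4 The Decision Procedure

### 4.1 Overview

A *ring formula* is a first-order formula over $0,1,+,-,\times$. We use the following solution to a problem of Ax [4].

**Theorem 4.1 (Derakhshan and Macintyre [9]).** It is decidable whether a given ring sentence holds in $\mathbb Z/m$ for every $m\ge2$.

Call a set *admissible* if it is given by a Presburger formula or as $\mathrm{Len}(\varphi)$ with $\varphi$ quadratic. The slice $R[x{=}c]=\{\lambda\in R:\lambda(x)=c\}$ of an admissible set is admissible, since $|x|=c$ is a regular constraint. We decompose admissible sets into finitely many blocks.

**Definition 3.** A *block* is a set $B\subseteq\mathbb N^X$, given with one of its elements (its *base*) and an existential ring formula, such that:

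1. the formula defines $B_m$ in $\mathbb Z/m$ for every $m\ge2$;
2. for every $\lambda\in B$ and every $(M,p)$, some $\lambda'\in B$ is congruent to $\lambda$ modulo $p$ and is at least $M$ in every coordinate that is not constant on $B$.

A coordinate is constant on $B$ iff it is constant on every $B_m$. This is decidable by Theorem 4.1.

**Algorithm 1:** $\mathrm{Sep}(R,R',J)$. The inputs are admissible sets $R,R'$ and a set $J\subseteq X$ such that all vectors of $R\cup R'$ agree outside $J$. The first call has $J=X$.

1. Write $R$ and $R'$ as finite unions of blocks.
2. Discard each block on which some coordinate in $J$ is constant. Let $D$ and $D'$ be the unions of the remaining blocks.
3. If $D_m\cap D'_m\ne\emptyset$ for every $m\ge2$, return NO. This is tested by Theorem 4.1.
4. Find $p$ with $D_p\cap D'_p=\emptyset$. Choose $M$ above all entries of the bases from step 1.
5. Call $\mathrm{Sep}(R[x{=}c],R'[x{=}c],J\setminus\{x\})$ for all $x\in J$ and $c<M$. If any call returns NO, return NO.
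6. Return the maximum of $M$ and the returned thresholds, together with the product of $p$ and the returned periods.

It remains to implement step 1.

### 4.2 Chains

A Presburger set is effectively a finite union of linear sets $\lambda_0+\mathbb N\lambda_1+\dots+\mathbb N\lambda_k$ [13]. These are blocks: for condition 2, add a large multiple of $p(\lambda_1+\dots+\lambda_k)$.

For a node $s$, let $\mathrm{Loop}(s)$ be the monoid of matrices of closed paths at $s$. Every path is a simple path with closed paths inserted at its nodes. By Lemma 1, $\mathrm{Len}(\varphi)$ is therefore the union of the finitely many *chains*
$$\mathrm{Loop}(s_0)\,A_1\,\mathrm{Loop}(s_1)\cdots A_k\,\mathrm{Loop}(s_k)\,\mathbf o. \tag{1}$$
Here $s_0,\dots,s_k$ is a simple path from an initial node to the final node, with edge matrices $A_i$. The base of the chain is $A_1\cdots A_k\mathbf o$.

### 4.3 Summarizing Loops

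A closed path preserves $|uv|$. So it uses only Emit edges, or Split edges whose winner occurs twice. Each has a substitution $x\mapsto\alpha x$, and its matrix sends the unit vector $e_\alpha$ to $e_\alpha+e_x$ and fixes the other unit vectors. Hence $\mathrm{Loop}(s)$ generates a subgroup $H(s)$ of $SL_n(\mathbb Z)$, the *loop group*. A submonoid of a finite group is a group, so $\mathrm{Loop}(s)_m=H(s)_m$.

Let $A,A'$ be matrices of paths from $s$ to $t$, and let $C$ be the matrix of a path back. Then
$$A'A^{-1}\in H(s)\qquad\text{and}\qquad A\,H(t)\,A^{-1}=H(s). \tag{2}$$
These follow from the identities $A'A^{-1}=(A'C)(AC)^{-1}$, $ALA^{-1}=(ALC)(AC)^{-1}$ and $A^{-1}LA=(CA)^{-1}(CLA)$.

For each $t$ in the strongly connected component of $s$, fix a path from $s$ to $t$ with matrix $B_t$, where $B_s=1$. By (2) and telescoping, $H(s)$ is generated by the matrices $B_tAB_{t'}^{-1}$, one for each edge $t\to t'$ of the component with matrix $A$.

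Now let $H\le SL_n(\mathbb Z)$ be given by finitely many generators. Let $Q_0(m)\subseteq H_m$ consist of $1$, the generators and their inverses, and put
$$Q_{k+1}(m)=Q_k(m)Q_k(m)\ \cup\ \{g^{\,n!\,j}: g\in Q_k(m),\ (g-1)^n=0,\ j\in\mathbb N\}.$$
If $(g-1)^n=0$, then
$$g^{\,n!\,j}=\sum_{i<n}\binom{n!\,j}{i}(g-1)^i,$$
and the right side is an integer polynomial in $j$ and the entries of $g$. Thus $Q_k(m)$ is defined by a computable existential ring formula that does not depend on $m$.

**Algorithm 2:** $\mathrm{Summarize}(H)$. For $k=0,1,\dots$, test by Theorem 4.1 whether $Q_k(m)$ is closed under products for every $m\ge2$. At the first success, return the formula for $Q_k$.

## 5 Correctness

We first show that the answers are right. We then analyse the loop groups and deduce that Algorithm 2 stops on them.

### 5.1 Soundness

**Theorem 5.1 (Soundness).** Suppose that Algorithm 2 stops on every loop group. Then every chain is effectively a block. Algorithm 1 returns a separating pair if one exists, and NO otherwise.

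*Proof.* When Algorithm 2 stops, $Q_k(m)$ is a submonoid of $H_m$ containing the generators, so it equals $H_m$. Substituting these formulas into (1) gives condition 1 of Definition 3.

For condition 2, note that all matrices in (1) are nonnegative and all loop matrices are entrywise at least the identity. Suppose that coordinate $x$ is not constant. Then some choice of loops $L_i=1+N_i$ makes it exceed its value at the base. Since $L_i^j\ge1+jN_i$, expanding the product shows that the choice $L_i^j$ makes it at least $j$.

Let $\lambda$ come from loops $L'_i$. Replace these by $L'_iL_i^j$, where $j\ge M$ is a multiple of $|SL_n(\mathbb Z/p)|$. This preserves $\lambda$ modulo $p$, decreases no coordinate, and makes coordinate $x$ at least $M$. Repeat this for each nonconstant coordinate.

Algorithm 1 stops because $J$ shrinks. We prove it correct by induction on $|J|$. If step 3 returns NO, then for every $(M,p)$ there are vectors of $D$ and $D'$ that are congruent modulo $p$. By condition 2 we may take both to be at least $M$ on $J$. They agree outside $J$, so they are equivalent. A NO in step 5 is correct because subsets of separable sets are separable.

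Finally, suppose that $\lambda\in R$ and $\lambda'\in R'$ are equivalent for the pair returned in step 6. If either has a coordinate in $J$ below $M$, they agree there, which contradicts a recursive call. Otherwise neither lies in a discarded block, which contradicts the choice of $p$. ∎

### 5.2 Structure of Loop Groups

A *transvection* is a matrix $1+N$ with $N$ of rank one and $N^2=0$.

**Definition 4.** A group $H\le SL_n(\mathbb Z)$ is *tame* if it preserves a chain of subspaces $0=V_0\subseteq\dots\subseteq V_r=\mathbb Q^n$ and acts through a finite group on each $V_i/V_{i-1}$, with at most one exception. On the exceptional quotient, the transvections of $H$ must act irreducibly over $\mathbb C$.

**Theorem 5.2 (Structure).** Every loop group of a quadratic string part is tame.

Fix a node $s$ with strongly connected component $\mathcal C$. All paths in this subsection stay in $\mathcal C$. Let $Y$ be the set of variables substituted on edges of $\mathcal C$. The subspace $\mathbb Q^Y\subseteq\mathbb Q^\Gamma$ is invariant, and the action on $\mathbb Q^\Gamma/\mathbb Q^Y$ is trivial. If the edges are Emit edges, or if $|Y|\le1$, the action on $\mathbb Q^Y$ is also trivial and we are done. So assume that the edges are Split edges and that $|Y|\ge2$.

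An edge of $\mathcal C$ removes the leading occurrence of the loser and reinserts it just before the non-leading occurrence of the winner. Nothing else moves. Thus every variable of $Y$ occurs twice at every node. Call it *crossing* at a node if it occurs once on each side. We need two facts.

- **(F1)** Consider an edge with winner $x$ and loser $y\in Y$. Then $x$ is crossing, or $y$ is crossing at the source, or $y$ is crossing at the target. Indeed, if $x$ is not crossing, the moved occurrence of $y$ changes sides.
- **(F2)** Between any two nodes there is a *positive* path, meaning one whose matrix is positive on $Y\times Y$.

For (F2), take a closed path through all edges of $\mathcal C$. The winner of an edge stays in the lead. So whenever the winner changes from $x$ to $y$, the new loser is $x$. The winner–loser pairs therefore form a strongly connected graph on $Y$. All edge matrices dominate the identity, so a power of this closed path is positive. Extending a positive path keeps it positive.

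The next lemma supplies transvections despite the regular constraints.

**Lemma 3.** Let $t=(u,v,\tau)\in\mathcal C$, where $u$ begins with $x\in Y$ and $v$ begins with $wx$, or symmetrically. Then $w$ contains a variable of $Y$. For some $j\ge1$, $\mathrm{Loop}(t)$ contains the transvection $\kappa\mapsto\kappa+j\kappa(w)e_x$.

*Proof.* The word $w$ does not contain $x$. A Split with winner $x$ rotates $w$ by one symbol and leaves the rest of the equation unchanged. If $w$ had no variable of $Y$, then $x$ would be the only winner along every path from $t$. This contradicts $|Y|\ge2$.

Let $\theta$ be the composite substitution of a high power of a positive closed path at $t$. For each $y\in Y$, the word $\theta(y)$ contains all variables of $Y$ and has length at least $|uv|$. Moreover $\theta$ fixes the symbols outside $Y$, and for some word $r$,
$$\tau\theta=\tau,\qquad\theta(u)=ru,\qquad\theta(v)=rv .$$
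Put $\xi=\tau(x)$ and $\omega=\tau(w)$.

Write $v=v_1zv_2$, where $z$ is the last occurrence of a variable of $Y$. Then $\theta(v_1)\theta(z)=rv_1z$, so $\theta(z)$ ends with $v_1z$ and therefore contains $wx$. Since $z$ occurs in $\theta(x)$, the word $wx$ is a factor of $\theta^2(x)$. Hence $\xi=c\omega\xi d$ for some $c,d\in S$, and so $\xi=(c\omega)^i\xi d^i$ for all $i\ge1$. Choosing $i$ with $(c\omega)^i$ idempotent gives $(c\omega)^i\xi=\xi$. Consequently, left multiplication by $\omega$ is injective on $\xi S$.

Next, $\theta(w)\theta(x)$ is a prefix of $rv$ and $|\theta(w)|\ge|v|$, so $|\theta(x)|\le|r|$. As $\theta(x)$ is a prefix of $ru$, it is a prefix of $r$, and hence of $\theta(wx)$. Thus $\omega\xi\in\xi S$. Left multiplication by $\omega$ therefore permutes the finite set $\xi S$, and $\omega^j\xi=\xi$ for some $j\ge1$.

Now perform $j|w|$ Splits with winner $x$. They restore the equation, and their composite substitution is $x\mapsto w^jx$. Give the last node the typing $\tau$ and define the earlier typings backwards along the edges. Since $\omega^j\xi=\xi$, the first typing is also $\tau$. This closed path has the stated matrix. ∎

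Call these transvections the *basic twists* at $t$. On $\mathbb Q^Y$, a basic twist has the form $\kappa\mapsto\kappa+f(\kappa)e$, where the form $f$ and the vector $e$ are nonnegative and nonzero.

Let $\mathcal T_t\subseteq H(t)$ consist of the $H(t)$-conjugates of all matrices $ATA^{-1}$, where $A$ belongs to a path from $t$ to a node with basic twist $T$. Define
$$W_t=\sum_{T\in\mathcal T_t}(T-1)\mathbb Q^Y,\qquad K_t=\{\kappa\in\mathbb Q^Y:T\kappa=\kappa\text{ for all }T\in\mathcal T_t\}.$$
By (2), a path from $t$ to $t'$ with matrix $A$ satisfies $\mathcal T_t=A\mathcal T_{t'}A^{-1}$. Hence $W_t=AW_{t'}$ and $K_t=AK_{t'}$. In particular, $W_s$ and $K_s$ are $H(s)$-invariant.

**Lemma 4.** There is an invariant subspace $K^0\subseteq K_s$ such that $H(s)$ acts through finite groups on $\mathbb Q^Y/W_s$, on $K_s/K^0$ and on $K^0$.

*Proof.* Let $\kappa\in\mathbb Q^Y$. The *position* of an occurrence at a node $t$ is $\kappa(r)$, where $r$ is the prefix of its side ending with that occurrence. The *offset* $d_t(y,\kappa)\ge0$ of $y\in Y$ is the distance between the positions of its two occurrences.

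Consider an edge $t\to t'$ with winner $x$, loser $\alpha$ and matrix $A$. Let $\kappa=A\kappa'$, and measure positions by $\kappa$ at $t$ and by $\kappa'$ at $t'$. For an unmoved occurrence, the two prefixes satisfy $\theta(r)=\alpha r'$, so $\kappa(r)=\kappa(\alpha)+\kappa'(r')$. The moved occurrence has position $\kappa(\alpha)$ at $t$. At $t'$, its position is that of the non-leading $x$ minus that of the leading $x$. This proves:

**(F3)** After adding $\kappa(\alpha)$ to all positions at $t'$, every occurrence has its old position, except that the moved one is displaced by the distance $d_t(x,\kappa)$.

We claim that
$$y\text{ crossing at }t\quad\Longrightarrow\quad e_y\in W_t\ \text{ and }\ d_t(y,\kappa)=0\text{ for all }\kappa\in K_t. \tag{3}$$
If $y$ is leading, this follows from Lemma 3. Otherwise take a shortest path to a node where $y$ is leading. Along it $y$ neither wins nor loses. So $y$ stays crossing, $e_y$ is fixed, and the offset of $y$ is preserved by (F3). This gives (3).

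On each of the three spaces, or on its dual, we now find a norm that does not increase along closed paths. This suffices. Closed paths act by automorphisms of a lattice, so they then induce only finitely many maps, and a finite monoid of invertible maps is a group.

*The space $\mathbb Q^Y/W_s$.* Let $\psi$ be a linear form on $\mathbb Q^Y$ vanishing on $W_t$. Along an edge it becomes $\psi'=\psi A$, which vanishes on $W_{t'}$. The only possible change is $\psi'(e_y)=\psi(e_y)+\psi(e_x)$, for a loser $y\in Y$. By (F1) and (3), one of these three terms is zero. So $\max_y|\psi(e_y)|$ does not increase.

*The space $K_s/K^0$.* Let $\kappa\in K_t$. By (F3), only the offset of a loser $y\in Y$ can change, and
$$d_{t'}(y,\kappa')\le d_t(y,\kappa)+d_t(x,\kappa).$$
Again one of the three terms is zero, so the largest offset does not increase. Let $K^0$ consist of the vectors of $K_s$ with all offsets zero. It is invariant, and the largest offset is a norm on $K_s/K^0$.

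*The space $K^0$.* Consider the set consisting of $0$ and all positions. All offsets remain zero along a path, and $\kappa(\alpha)$ is a position at $t$. By (F3), the set at $t'$, translated by $\kappa(\alpha)$, is therefore contained in the set at $t$. So its diameter does not increase. The diameter bounds every $|\kappa(y)|$, so it is a norm. ∎

**Lemma 5.** The space $W_s/(W_s\cap K_s)$ is zero, or $\mathcal T_s$ acts on it irreducibly over $\mathbb C$.

*Proof.* On $\mathbb Q^Y$, write each $T\in\mathcal T_t$ as $\kappa\mapsto\kappa+f_T(\kappa)e_T$. Draw an arrow $T\to T'$ if $f_{T'}(e_T)\ne0$. Conjugation by path matrices identifies these directed graphs at different nodes. We show that they are strongly connected.

Let $T$ be basic at $t$, and let $L$ be the matrix of a positive closed path at $t$. Put $T_i=L^iTL^{-i}$ and $a_i=f_T(L^ie_T)$. Then $T_i\to T_j$ iff $a_{i-j}\ne0$. We have $a_1>0$. By Cayley–Hamilton, $L$ is a linear combination of negative powers of $L$, so $a_{-k}\ne0$ for some $k\ge1$. This gives the cycle
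$$T_0\to T_k\to T_{k-1}\to\dots\to T_0 .$$
Thus conjugation by $L$ preserves the strong component of $T$. Positive closed paths generate $H(t)$, because any loop matrix $L'$ equals $(L'L)L^{-1}$. So the whole conjugacy class of $T$ lies in one component.

If $T'$ is basic at $t'$, take a positive path from $t$ to $t'$ with matrix $A$. Then $f_T(Ae_{T'})>0$, so $AT'A^{-1}\to T$. There is therefore an arrow from each conjugacy class to each other one, and the graph is strongly connected.

Finally, an invariant subspace of $W_s\otimes\mathbb C$ that is not contained in $K_s\otimes\mathbb C$ contains some $e_T$. Following arrows, it contains every $e_T$, so it is the whole space. ∎

*Proof of Theorem 5.2.* Apply Lemmas 4 and 5 to the chain
$$0\subseteq W_s\cap K^0\subseteq W_s\cap K_s\subseteq W_s\subseteq\mathbb Q^Y\subseteq\mathbb Q^\Gamma .\qquad∎$$

### 5.3 Termination

The *dimension* of a set of matrices is the dimension of its Zariski closure over $\mathbb C$. We use two standard facts.

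- **(G1)** The closed group generated by a family of connected algebraic subgroups is a product of finitely many members of the family [19, §7.5].
- **(G2)** A nonzero Lie subalgebra of $\mathfrak{sl}_k(\mathbb C)$ that acts irreducibly is semisimple [18, §19.1].

**Lemma 6.** Let $G$ be a group of invertible integer matrices. Let $\Phi:\mathbb Z^k\to G$ be given by integer polynomials, and suppose that its image has the same dimension $d$ as $G$. Then there is an integer $c$ such that $|G_q|\le c\,|\Phi(\mathbb Z^k)_q|$ for all prime powers $q$.

*Proof.* Throughout, $\ell$ is a prime and $q$ is a power of $\ell$. We first show that $|G_q|=O(q^d)$.

By Noether normalization, there are $d$ integer linear forms in the matrix entries with the following property. On $G$, each entry is a root of a polynomial whose coefficients are integer polynomials in these forms and whose leading coefficient is a nonzero constant. Hence $|G_\ell|=O(\ell^d)$.

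Take integer generators of the ideal of $G$, and let $\mathcal J$ be their Jacobian matrix at $1$. Algebraic groups over $\mathbb C$ are smooth, so $\ker\mathcal J$ has dimension $d$. If $1+\ell^iZ\in G$ with $Z$ integral and $i\ge1$, Taylor expansion gives $\mathcal JZ\equiv0\pmod{\ell^i}$. Unless $\ell^i$ divides a nonzero entry of the Smith normal form of $\mathcal J$, this confines $Z$ modulo $\ell$ to a space of dimension $d$. So the kernel of $G_{\ell^{i+1}}\to G_{\ell^i}$ has at most $\ell^d$ elements, with finitely many exceptions $(\ell,i)$. The upper bound follows.

It remains to show that $\Phi$ takes $\Omega(q^d)$ values modulo $q$. We may assume $d>0$. The Jacobian of $\Phi$ has generic rank $d$. Select $d$ coordinates and fix all but $d$ variables to suitable integers. This gives a map $\Psi:\mathbb Z^d\to\mathbb Z^d$, of degree $\delta$ say, whose Jacobian determinant $\Delta$ is a nonzero polynomial.

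For large $\ell$, at least $\ell^d/2$ points modulo $\ell$ satisfy $\Delta\ne0$. By Bézout's bound, each fibre of $\Psi$ contains at most $\delta^d$ of them. By Hensel's lemma, every lift modulo $q$ of their values is attained. So $\Psi$ takes at least $q^d/(2\delta^d)$ values.

For each of the finitely many other $\ell$, apply Hensel's lemma at an integer point with $\Delta\ne0$. It shows that the $\ell$-adic image of $\Psi$ contains a ball, which again gives $\Omega(q^d)$ values. ∎

**Theorem 5.3 (Termination).** Algorithm 2 stops on every finitely generated tame group $H$.

*Proof.* Say that a family of sets indexed by $m$ is *reached* if, for some fixed $k$, its $m$-th member lies in $Q_k(m)$ for all $m$. Each fixed element of $H$ is reached, as are finite unions and products of reached families. So are all powers of reached elements $g$ with $(g-1)^n=0$: divide the exponent by $n!$ with remainder. We must show that $(H_m)$ is reached, and it suffices to do so for a subgroup of finite index.

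In a basis of $\mathbb Z^n$ adapted to the chain of subspaces, $H$ is block upper triangular. Passing to a subgroup of finite index, we may assume that all non-exceptional diagonal blocks are identities. Irreducibility is preserved, because a transvection and its nonzero powers have the same invariant subspaces. Let $\rho(h)$ be the exceptional block of $h$, with $\rho$ trivial if there is none. It has determinant $1$. Let $U$ be the normal subgroup generated by the transvections of $H$.

*Step 1: $(U_m)$ is reached.* For a transvection, $T^j=1+j(T-1)$ is polynomial in $j$. By (G1), there are transvections $T_i\in H$ such that
$$\Phi(j_1,\dots,j_k)=T_1^{j_1}\cdots T_k^{j_k}$$
has Zariski dense image in $U$. Appending the reversed list makes the image $F$ closed under inverses. By Lemma 6, $|F_q|\ge|U_q|/c$ for all prime powers $q$.

The group generated by $F_q$ equals $F_q^{3c}$. Otherwise some shortest product has length $3c$. Its prefixes of lengths $0,3,\dots,3c$ would give $c+1$ disjoint translates of $F_q$ inside $U_q$, which is impossible. This group has index at most $c$ in $U_q$.

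Let $q$ be a power of a prime $\ell>c$. Modulo $q$, the order of a transvection is a power of $\ell$, so it acts trivially on the at most $c$ cosets. Hence $F_q^{3c}=U_q$.

For each prime $\ell\le c$, the index at $q=\ell^i$ is bounded and nondecreasing in $i$, so it stabilizes. Coset representatives chosen at a stable level cover the cosets at every level. Add to the list the finitely many transvections needed to write these representatives, keeping $F$ closed under inverses. The density bound persists, and now $F_q^{3c}=U_q$ for every $q$.

The exponents can be chosen independently modulo different primes, by the Chinese remainder theorem. So for every $m$,
$$U_m=F_m^{3c}=\prod_q U_q, \tag{4}$$
where $q$ ranges over the maximal prime powers dividing $m$. Thus $(U_m)$ is reached.

*Step 2: some subgroup $H'$ of finite index satisfies $\rho(H')_m\subseteq\rho(U)_m$ for all $m$.* This is immediate if $\rho$ is trivial. Otherwise, let $\mathfrak u\subseteq\mathfrak h$ be the Lie algebras of the Zariski closures of $\rho(U)$ and $\rho(H)$. The ideal $\mathfrak u$ contains $\rho(T)-1$ for each transvection $T\in H$, so it acts irreducibly. By (G2), $\mathfrak h$ is semisimple. The ideal complementary to $\mathfrak u$ commutes with $\mathfrak u$, so by Schur's lemma it consists of scalars of trace zero. Hence $\mathfrak u=\mathfrak h$.

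Lemma 6, applied to $\rho\Phi$, now bounds the index of $\rho(U)_q$ in $\rho(H)_q$ uniformly in $q$. A finitely generated group has only finitely many subgroups of a given index. So the intersection $H'$ of the preimages in $H$ of all the $\rho(U)_q$ has finite index. By (4), it has the required property.

*Step 3: $(H'_m)$ is reached.* Let $h_1,\dots,h_r$ generate $H'$. Given $m$, choose $u_i\in U$ with $\rho(u_i)\equiv\rho(h_i)\pmod m$, and put $z_i=u_i^{-1}h_i\bmod m$. By Step 1, the $z_i$ and their inverses are reached. Since $U$ is normal,
$$H'_m\subseteq U_m\,\langle z_1,\dots,z_r\rangle .$$

The $z_i$ are upper unitriangular, so they generate a nilpotent group of class less than $n$. The $i$-th quotient of its lower central series is abelian and is generated by the $r^i$ left-normed commutators of weight $i$. The group is therefore a product of at most $r+\dots+r^{n-1}$ cyclic groups. Each is generated by a word $g$ of bounded length in the $z_i^{\pm1}$, and $(g-1)^n=0$. None of these bounds depends on $m$, so the product is reached. ∎

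Together, Theorems 5.2 and 5.3 establish the hypothesis of Theorem 5.1. The main results follow.

**Theorem 5.4 (Residues).** From a quadratic string part $\varphi$ one can compute an existential ring formula that defines $\mathrm{Len}(\varphi)_m$ in $\mathbb Z/m$ for every $m\ge2$.

*Proof.* Take the disjunction of the formulas for the chains (1). ∎

**Theorem 5.5 (Decidability).** It is decidable whether two admissible sets are separable. In particular, it is decidable whether a quadratic formula with regular membership and Presburger length constraints has a periodic cyclic proof. If it has one, a proof can be computed.

*Proof.* Run Algorithm 1 and apply Lemma 2. ∎

Theorems 5.4 and 4.1 also decide other questions about all moduli at once. For quadratic $\varphi$ and $\varphi'$, one can decide whether $\mathrm{Len}(\varphi)_m=\mathrm{Len}(\varphi')_m$ for all $m$. One can also decide whether a given system of polynomial equations has a solution in $\mathrm{Len}(\varphi)_m$ for all $m$.

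## 6 Related Work

*Unfolding-based Procedures.* Our question comes from the use of periodic sets in the back-links of Le [20]. The unfolding graph follows Diekert and Robson [11], and its reading as a counter system follows Lin and Majumdar [21]. The latter summarize the loops of flat systems exactly, using divisibility. Our summaries are only modular, but they cover all quadratic equations. Diekert, Natterer and Thumm [10] pump solutions of quadratic equations under restricted classes of regular constraints. Theirs is the closest precedent for Lemma 3.

*Invariants and Separability.* Deciding whether an abstract domain contains a suitable invariant is a problem raised by Monniaux [25]. Linear congruences [14] and polynomial identities [16] can be computed for affine programs, but neither captures the coprimality condition of Section 3. Separability by periodic sets is decidable for semilinear sets [6] and for reachability sets of vector addition systems [7]. Our reduction from thresholds to pure moduli resembles the one in [7]. Those systems add constant vectors, whereas unfolding adds one counter to another.

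*Matrix Groups.* When there are no letters and all variables are crossing, Split is Rauzy induction. The groups that arise there were determined using Dehn twists [3, 15], which suggested our basic twists. Theorem 5.2 gives coarser information, but it allows letters, repeated variables on one side, and regular constraints. The arguments of Section 5.3 follow the method of strong approximation, in particular the work of Nori [26] and of Hrushovski and Pillay [17] on groups generated by unipotent matrices.

## 7 Conclusion and Future Work

For quadratic formulas, one can decide whether any threshold and period lead to a cyclic refutation. The reason is that the residues of the solution lengths have one computable description for all moduli.

Three questions are left open. Our termination proof gives no complexity bound. The argument needs quadratic equations, both for the finite graph and for (F1)–(F3). Finally, we do not decide the existence of cyclic proofs whose labels are arbitrary Presburger formulas.
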